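# On the Necessity of Long Periods for Learning in Stationary Infinite-Horizon Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider stationary $\gamma$-discounted Markov games with $n$ players, accessed through a simulator. Such a game has a stationary equilibrium. Yet the methods that find an $\epsilon$-approximate coarse correlated equilibrium with polynomially many samples all output non-stationary policies. We determine how much non-stationarity is needed. For policies of period $m$ there is a sharp threshold: polynomially many samples suffice when $\gamma^m\le\epsilon/4$, and every algorithm needs $2^{\Omega(\min\{n,1/\epsilon^2\})}$ samples when $\gamma^m\ge C\epsilon$, for a universal constant $C$. We match this exponent with an algorithm that outputs a stationary policy, so below the threshold a longer period gains essentially nothing. If $m$ stored decision rules may be played in any order, the exponent becomes $\min\{n,\gamma^{2m}/\epsilon^2\}$. The lower bounds are unconditional. For a fixed discount factor and number of actions, both exponents are tight up to logarithmic factors.

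## 1 Introduction

Given a discounted Markov Decision Process (MDP), Scherrer and Lesner [17] proposed to loop over the last $m$ policies produced by approximate dynamic programming. This lowers the amplification of errors from $\frac{2\gamma}{(1-\gamma)^2}$ to $\frac{2\gamma}{(1-\gamma)(1-\gamma^m)}$, which is tight for their algorithms [13]. They concluded that a stationary problem can be much easier to solve with a non-stationary policy.

That conclusion compares particular algorithms. Other single-agent methods have since obtained a linear dependence on the horizon with stationary policies [19, 20]. Two questions remain. Are there stationary problems for which *every* efficient method must output a non-stationary policy? If so, how long must the period be?

We answer both questions for Markov games, which extend MDPs to $n$ players. With $S$ states and $A$ actions per player, the model has $SA^n$ state-action pairs. Avoiding this exponential sample cost is a central goal of multi-agent reinforcement learning [11, 18]. It is known that a long enough period achieves it [5, 14]. In the statement below, the loss of a policy is the most that a player can gain by deviating from it.

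**Theorem 1 (known).** *If $\gamma^m\le\epsilon/4$, a policy of period $m$ and loss at most $\epsilon$ can be found with a number of queries polynomial in $n,S,A,\frac1{1-\gamma}$ and $\frac1\epsilon$.*

Our main contribution is to show that this condition on $m$ is necessary, up to the constant in front of $\epsilon$, and to identify the cost of violating it. The table summarizes the results for fixed $A$ and $\gamma$. The notation $\tilde\Theta$ hides powers of $\ln(nS/\epsilon)$, and the hard games have $\mathrm{poly}(1/\epsilon)$ states.

| Output policy | Number of queries |
|---|---|
| period $m$, with $\gamma^m\le\epsilon/4$ | polynomial |
| period $m$, with $\gamma^m\ge C\epsilon$ | $\exp\tilde\Theta(\min\{n,\epsilon^{-2}\})$ |
| $m$ rules in any order, with $(1-\gamma)\gamma^m\ge C\epsilon$ | $\exp\tilde\Theta(\min\{n,\gamma^{2m}\epsilon^{-2}\})$ |

For example, take $\gamma=1/2$ and $\epsilon=n^{-1/2}$. Near the threshold, adding a constant number of rules to the loop lowers the cost from $2^{\Omega(n)}$ to a polynomial.

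Section 3 proves the lower bound for policies that store $m$ rules. Section 4 proves the threshold for periodic policies. Section 5 gives the matching algorithm. We first describe the setting.

## 2 Background

A Markov game has a state space $\mathcal S$ of size $S\ge2$ and $n$ players with $A\ge2$ actions each. A state $s$ and a joint action $a$ determine rewards $r_i(s,a)\in[-1,1]$ and a law $P(\cdot|s,a)$ for the next state. Throughout, $\gamma\in[\frac12,1)$ and $\epsilon\in(0,1]$.

A *decision rule* maps each state to a distribution over joint actions. A *policy* is a sequence $\pi=(\pi_0,\pi_1,\dots)$ of rules, with a fresh draw at every step. It has *period $m$* if $\pi_{t+m}=\pi_t$ for all $t$. It *stores $m$ rules* if the sequence takes at most $m$ distinct values. In both cases $m=1$ means that it is stationary.

The value of player $i$ is
$$v_i^\pi(s)=(1-\gamma)\,\mathbb E\Big[\sum_{t\ge0}\gamma^tr_i(s_t,a_t)\,\Big|\,s_0=s\Big].$$
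Let $v_i^{\dagger\pi}(s)$ be the largest value that player $i$ can obtain with a policy of its own, without seeing the current draw, while the others follow $\pi$. The *loss* of $\pi$ is
$$\max_{i,s}\ \big(v_i^{\dagger\pi}(s)-v_i^\pi(s)\big).$$
A policy of loss at most $\epsilon$ is an $\epsilon$-approximate Markov coarse correlated equilibrium from every initial state. For $n=1$, this is the max-norm loss of [17] multiplied by $1-\gamma$.

A *query* $(s,a)$ returns the $n$ rewards and a sample of the next state. Algorithms may be adaptive and randomized, and must succeed with probability at least $2/3$. Our lower bounds allow unlimited computation and hold even if $P$ is known.

A *profile* $x=(x_{ib})$ is a product distribution in which player $i$ plays $b$ with probability $x_{ib}$. At a given state, let $r_{ib}(x)$ and $P_{ib}(x)$ be the expected reward of $i$ and the law of the next state when $i$ plays $b$ and the others follow $x$. Empirical estimates $\hat r_{ib},\hat P_{ib}$ are *$\xi$-accurate* if
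$$|\hat r_{ib}-r_{ib}|\le\xi,\qquad\|\hat P_{ib}-P_{ib}\|_1\le\xi.$$
For one pair $(i,b)$, this holds with probability $1-\delta$ after $O(\xi^{-2}(S+\ln\frac1\delta))$ queries.

Theorem 1 comes from the following standard form of Value Iteration, which we will use again.

**Lemma 1.** *Given $w\in[-1,1]^{n\times S}$, an integer $k$ and $\alpha>0$, one can compute $k$ rules with $\mathrm{poly}(n,S,A,k,1/\alpha)$ queries such that the following holds with probability $9/10$. If a policy $\pi$ satisfies $v^\pi\ge w-\delta_1$ and $v^{\dagger\pi}\le w+\delta_2$, then playing these rules and then $\pi$ has loss at most $\gamma^k(\delta_1+\delta_2)+\frac{3\alpha}{1-\gamma}$.*

*Proof.* Let $w^0=w$. At iteration $j$ and in each state, all players run exponential weights on the $\alpha$-accurate payoffs $(1-\gamma)\hat r_{ib}+\gamma\hat P_{ib}w_i^{j-1}$. After $O(\alpha^{-2}\ln A)$ rounds, their average regrets are at most $\alpha$. Let rule $j$ be the uniform mixture of the profiles played, and let $w^j$ be the average estimated payoff.

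With continuation $w^{j-1}$, following rule $j$ yields at least $w^j-\alpha$, and deviating yields at most $w^j+2\alpha$. Play the rules in the order $k,\dots,1$ and iterate these two inequalities. ∎

To obtain Theorem 1, take $w=0$, $\delta_1=\delta_2=1$, $\alpha=(1-\gamma)\epsilon/6$, and the least $k$ with $\gamma^k\le\epsilon/4$. Append $m-k$ arbitrary rules and loop.

Our lower bounds rely on one external result. We write $\|x\|=(\frac1d\sum_jx_j^2)^{1/2}$ for the normalized Euclidean norm on $\mathbb R^d$.

**Theorem 2 (Rubinstein [16]; see also [9]).** *There are constants $\epsilon_0,c_0>0$ and $\Lambda\ge1$ such that the following holds for all large $d$. Suppose a randomized algorithm queries a map $f:[0,1]^d\to[0,1]^d$ that is $\Lambda$-Lipschitz for $\|\cdot\|$, and outputs with probability at least $2/3$ a point $x$ with $\|f(x)-x\|\le\epsilon_0$. Then it makes at least $2^{c_0d}$ queries in the worst case.*

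## 3 The cost of storing few decision rules

**Theorem 3.** *There are universal constants $c,C>0$ with the following property. Let*
$$D=\min\Big\{n,\ \frac{(1-\gamma)^2\gamma^{2m}}{\epsilon^2}\Big\}.$$
*If $D\ge C$, then finding a policy that stores $m$ rules and has loss at most $\epsilon$ requires $2^{cD}$ queries. This holds for games with two actions per player and at most $m^3+1$ states.*

When $m=1$ and $\gamma=1/2$, a stationary policy of loss $n^{-1/2}$ thus costs $2^{\Omega(n)}$ queries in a game with two states. With a single state, polynomially many queries suffice [10].

The proof makes a group of players display, in their joint action, a vector that is stored in their continuation values. If a rule is used twice, the displayed vector must be an approximate fixed point. There are two difficulties. All the players must influence the same transition at once, and their actions may be arbitrarily correlated. The following construction handles both.

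A *team* with coordinate set $K$ and integer resolution $L\ge4$ has $N=2L|K|$ players. They are labelled $i=(j,\ell,e)$, with $j\in K$, $\ell\in\{1,\dots,L\}$ and $e\in\{-1,1\}$. Their actions are $a_i\in\{-1,1\}$. The team displays the point $X(a)\in[0,1]^K$ given by
$$X_j(a)=\tfrac1{2L}\,\#\{(\ell,e):a_{(j,\ell,e)}=e\}.$$
Let $Z=Z(a)$ be the sum of the team's actions, and define
$$B=4L\big\lceil\sqrt{|K|}\big\rceil,\qquad\varphi(u)=\max\{-1,\min\{1,u/B\}\},\qquad\mathrm{toll}_i(a)=\frac{a_i\,\varphi(Z-a_i)}L.$$
For a target $z\in[0,1]^K$, set $a_i^*=e$ if $z_j>\ell/L$, and $a_i^*=-e$ otherwise. The two signs $e$ cancel, so $\sum_ia_i^*=0$.

**Lemma 2.** *Let $\kappa\in(0,1]$. Suppose that the members of a team have payoffs*
$$U_i(a)=y_i\,\varphi(Z)-\mathrm{toll}_i(a)+u_i(a_{-i}),\qquad\text{with }\ \big|y_i-\kappa e(z_j-\ell/L)\big|\le\zeta.$$
*For any distribution $\sigma$ over joint actions, let $G_i=\mathbb E_\sigma[U_i(a_i^*,a_{-i})-U_i(a)]$, and let $\bar G$ be the average of $G_i$ over the team. Then*
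$$\kappa\,\mathbb E_\sigma\|X(a)-z\|^2\le\frac{24}L+16\zeta+8B\bar G.$$

*Proof of Lemma 2.* Fix $a$, and call player $i$ wrong if $a_i\ne a_i^*$. Let
$$E_j=\frac1{2L}\sum_{(\ell,e):\ (j,\ell,e)\text{ wrong}}|z_j-\ell/L|,$$
and let $E\in[0,1]$ be the average of the $E_j$.

The gain of player $i$ from switching to $a_i^*$ is
$$(a_i^*-a_i)\Big(y_i\Delta_i-\frac{\varphi(Z-a_i)}L\Big),\qquad\Delta_i=\frac{\varphi(Z-a_i+1)-\varphi(Z-a_i-1)}2\in\Big[0,\frac1B\Big].$$
We have $\sum_i(a_i^*-a_i)=-Z$ and $|\varphi(Z-a_i)-\varphi(Z)|\le1/B$. The sum of the gains is therefore at least
$$2\kappa\sum_{i\text{ wrong}}|z_j-\ell/L|\,\Delta_i\ +\ \frac{Z\varphi(Z)}L\ -\ \frac{2N}B\Big(\zeta+\frac1L\Big).$$
The first two terms are nonnegative, and one of them is at least $2\kappa NE/B$:

- If $|Z|\le B-2$, every $\Delta_i$ equals $1/B$, so the first term equals $2\kappa NE/B$.
- Otherwise $|Z|\ge B/2$, so the second term is at least $B/(4L)$. This is at least $2N/B$ because $B^2\ge8LN$.

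Taking expectations gives
$$\kappa\,\mathbb E_\sigma E\le\zeta+\frac1L+\frac{B\bar G}2.\tag{1}$$

For any $\theta>0$, at most $2\theta L+1$ indices $\ell$ satisfy $|z_j-\ell/L|\le\theta$. Hence the fraction of wrong players for coordinate $j$ is at most $2\theta+1/L+E_j/\theta$. Moreover $|X_j(a^*)-z_j|\le1/L$. Optimizing over $\theta$ gives $|X_j(a)-z_j|\le2/L+\sqrt{8E_j}$, and so $\|X(a)-z\|^2\le8/L^2+16E$. Combine this with (1). ∎

We also use an elementary fact. If $\mathbb E\|X-z\|^2\le\delta^2$ and $\bar X=\mathbb EX$, then $\mathbb E\|X-\bar X\|^2\le\delta^2$. Hence, for any $\Lambda$-Lipschitz $f$,
$$\|\bar X-z\|\le\delta,\qquad\|\mathbb Ef(X)-f(\bar X)\|\le\Lambda\delta.\tag{2}$$
From now on, $L\ge4$ is a fixed integer with $16(1+\Lambda)\sqrt{\Lambda/L}\le\epsilon_0$. In both constructions, $\bot$ is an absorbing state, unspecified rewards are zero, and unused players have no effect.

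*Proof of Theorem 3.* Let $d$ be the largest integer such that
$$2Ld\le n,\qquad16L^3\sqrt d\,\epsilon\le(1-\gamma)\gamma^m.\tag{3}$$
Then $d=\Theta(D)$. Let $f$ be as in Theorem 2, and form one team with coordinates $\{1,\dots,d\}$ and resolution $L$.

**The game.** There is one component for each pair $0\le p<q\le m$. From its initial state, a path of $p$ steps leads to its *active state*. From the active state, with probability $\frac{1+\varphi(Z)}{2L}$, the process follows a path that returns there exactly $q-p$ steps later. Otherwise it moves to $\bot$.

Let $\lambda=\gamma^{q-p}/(2L)$. The reward of $i=(j,\ell,e)$ at the active state is
$$r_i(a)=\frac e2\Big(f_j\big(X(1,a_{-i})\big)-\frac\ell L\Big)-\lambda\,\mathrm{toll}_i(a),$$
where $(1,a_{-i})$ is $a$ with $a_i$ replaced by $1$. A query to the game can be answered with at most $2Ld$ queries to $f$.

**The continuation values.** Let $\pi$ store $m$ rules and have loss at most $\epsilon$. Choose $p<q\le m$ with $\pi_p=\pi_q$, and start in the corresponding component. Number the visits to the active state $k=0,1,\dots$, and let $\sigma_k$ be the distribution played at visit $k$. By our choice, $\sigma_0=\sigma_1$.

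Let $(1-\gamma)V_{i,k}$ be the value of player $i$ from visit $k$ on. Then
$$V_{i,k}=\mathbb E_{\sigma_k}\big[r_i(a)+\lambda(1+\varphi(Z))V_{i,k+1}\big],\qquad|V_{i,k}|\le\frac{1/2+\lambda/L}{1-2\lambda}\le1.$$
The bracket equals $\lambda U_i(a)$, where $U_i$ has the form of Lemma 2 with $y_i=V_{i,k+1}$. We take the target $z=\mathbb E_{\sigma_0}f(X(a))$ and $\kappa=\frac12$. Write $G_{i,k}$ and $\bar G_k$ for the resulting gains at visit $k$. They satisfy $|G_{i,k}|\le2/B+2/L\le1$.

At every visit, Lemma 2 applies with $\zeta=3/2$. Its left-hand side is nonnegative, so $\bar G_k\ge-4/B$.

At visit $0$ we can say more. Changing one action moves one coordinate of $X$ by at most $\frac1{2L}$, and hence moves $f_j(X)$ by at most $\frac\Lambda{2L}$. Since $\sigma_1=\sigma_0$,
$$\Big|V_{i,1}-\frac e2\Big(z_j-\frac\ell L\Big)\Big|\le\frac\Lambda{4L}+\frac\lambda L+2\lambda\le\frac{2\Lambda}L.\tag{4}$$

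**The deviations.** Suppose that player $i$ always plays $a_i^*$. Subtracting the two value recursions shows that it gains
$$(1-\gamma)\gamma^p\lambda\sum_{k\ge0}W_{i,k}G_{i,k},\qquad W_{i,k}=\prod_{k'<k}\lambda\,\mathbb E_{\sigma_{k'}}\big[1+\varphi(Z(a_i^*,a_{-i}))\big].$$
Let $W_k$ be the same product without the deviation. Each factor is at most $1/L$, and the deviation changes it by at most $1/(LB)$. Thus $W_k\le L^{-k}$ and $|W_{i,k}-W_k|\le kL^{-k}/B$.

No player gains more than $\epsilon$. Averaging over the team gives
$$\bar G_0\le\frac{2L\epsilon}{(1-\gamma)\gamma^m}+\frac1B\sum_{k\ge1}(4+k)L^{-k}\le\frac9{LB},$$
where the last step uses (3), $B\le8L\sqrt d$ and $L\ge4$.

By Lemma 2 and (4), $\mathbb E_{\sigma_0}\|X-z\|^2\le256\Lambda/L$. By (2), the point $\bar X=\mathbb E_{\sigma_0}X$ satisfies
$$\|\bar X-f(\bar X)\|\le16(1+\Lambda)\sqrt{\Lambda/L}\le\epsilon_0.$$
This point is computed from $\pi$ without further queries. By Theorem 2, finding $\pi$ takes at least $2^{c_0d}/(2Ld)$ queries. ∎

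## 4 A sharp threshold for periodic policies

The exponent of Theorem 3 decays geometrically with $m$. For policies that loop, it does not decay at all until Theorem 1 is about to apply.

**Theorem 4.** *There are universal constants $c,C>0$ with the following property. If $n\ge C$ and $\gamma^m\ge C\epsilon$, then finding a policy of period $m$ and loss at most $\epsilon$ requires*
$$2^{\,c\min\{n,\ \epsilon^{-2}\}}$$
*queries. This holds for games with two actions per player and $O\big(\frac{\ln(1/\epsilon)}{(1-\gamma)\epsilon^2}\big)$ states.*

The constants do not depend on $\gamma$. The critical period is therefore
$$\frac{\ln(1/\epsilon)\pm O(1)}{\ln(1/\gamma)}.$$
The bound also holds if the algorithm may choose any period up to $m$: take the disjoint union of the games for these periods.

The obstacle is that the second pass through the loop has weight $\gamma^m$, which may be of order $\epsilon$. An incentive this weak controls only a team of constant size. We therefore let $d$ small teams, at different states, each read one coordinate of $f$ from the second pass. A tree of larger and larger teams then assembles these coordinates. The large teams act early in the first pass, where incentives are strong.

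*Proof of Theorem 4.*

**Parameters.** Let $\rho=2^{12}L^2\epsilon$ and $Q=2^{12}$. Let $d=Q^\tau$ be the largest power of $Q$ such that
$$5Ld\le n,\qquad2^{28}L^2\sqrt d\,\rho\le1.\tag{5}$$
If $C$ is large enough, then $d=\Theta(\min\{n,\epsilon^{-2}\})$, $\tau\ge1$, Theorem 2 applies in dimension $d$, and $\gamma^m\ge\rho$.

Let $h=\lfloor\frac1{1-\gamma}\rfloor$ and $\beta=\gamma^h$, so that $(1-\gamma)h\ge\frac12$ and $\beta\ge\frac14$. Let $M$ be the least multiple of $m$ with $M\ge(\tau+1)h$. Either $M=m$ or $M\le2(\tau+1)h$. Since $16^\tau\le\sqrt d$,
$$\gamma^M\ge\min\{\gamma^m,16^{-\tau-1}\}\ge\rho.\tag{6}$$

**Nodes and teams.** Split $\{1,\dots,d\}$ recursively into $Q$ equal blocks. The blocks are the nodes of a tree whose leaves, at depth $\tau$, are the singletons. Set $L_t=4^tL$ for $t<\tau$, and $L_\tau=L$.

- A node of depth $t<\tau$ has one team for each child $K$. This team has coordinates $K$ and resolution $L_t$. Its *successor* is the node $K$.
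- A leaf $\{j\}$ has one team, with coordinate $j$ and resolution $L_\tau$. Its successor is the root.

Teams at the same node are disjoint, and so are teams at different depths. Each leaf has its own players. All nodes of a given depth $t<\tau$ reuse the same $2L_tdQ^{-t}$ players. In total there are at most $5Ld$ players.

We define a reward vector $R^\nu(a)$ for each node $\nu$. Put
$$\lambda_t=\frac\beta{4Q}\quad(t<\tau),\qquad\lambda_\tau=\frac\rho{4\beta^\tau}.$$
These numbers are at most $1$, by (6). Let $i=(j,\ell,e)$ belong to a team at a node $\nu$ of depth $t$, with successor $\nu'$. Then
$$R_i^\nu(a)=-\lambda_t\,\mathrm{toll}_i(a),\qquad R_i^{\nu'}(a)=\begin{cases}e\,\big(X_j^{\nu'}(a)-\ell/L_t\big)&\text{if }t<\tau,\\ e\,\big(f_j(X^{\nu'}(a))-\ell/L_t\big)&\text{if }t=\tau.\end{cases}$$
Here $X^{\nu'}$ is the concatenation of the points displayed by the teams at $\nu'$. It does not depend on $a_i$. All other entries of the reward vectors are zero.

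**States and transitions.** Besides $\bot$, the states are the pairs $(\nu,u)$ with $-M\le u<h$. If $u<0$, the rewards are zero and the next state is $(\nu,u+1)$.

If $u\ge0$, the reward vector is
$$\frac{R^\nu(a)}{16(1-\gamma)h\,\gamma^u\,(1-\frac u{2h})}.$$
The denominator is at least $1$. With probability $\frac1{2h-u}$ the process *exits*. Otherwise it moves to $(\nu,u+1)$, or to $\bot$ if $u=h-1$.

On an exit, one team of $\nu$ is drawn uniformly, and we use its $Z$ and $\varphi$.

- If $\nu$ is not a leaf, the process moves to $(\nu',u+1-h)$ with probability $\frac{1+\varphi(Z)}2$, where $\nu'$ is the team's successor.
- If $\nu$ is a leaf, it moves to $(\mathrm{root},\tau h+u+1-M)$ with probability $\frac\rho{\gamma^M}\cdot\frac{1+\varphi(Z)}2$.

With the remaining probability it moves to $\bot$.

There are $O(dM)$ states, and $M=O(\frac{\ln(1/\epsilon)}{1-\gamma})$. A query to the game needs at most one query to $f$.

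**Reduction to one-shot games.** Let $\pi$ have period $m$ and loss at most $\epsilon$. For a node $\nu$ of depth $t$, define
$$\sigma^\nu=\frac1h\sum_{u=0}^{h-1}\pi_{th+u}(\nu,u).$$
Start the process at $(\nu,-th)$. Any node of depth $t'$ is then entered, at its state $u=0$, only at times congruent to $t'h$ modulo $M$. Since $m$ divides $M$, every visit to a node uses the same rules. This is where periodicity is used.

After entering $\nu$, the process reaches $(\nu,u)$ with probability $1-\frac u{2h}$ and exits there with probability $\frac1{2h}$, whatever the actions. Measured from the time of entry, we therefore have:

- the visit contributes $\frac1{16}\mathbb E_{\sigma^\nu}R^\nu$ to the values;
- the discounted probability of entering a given team's successor is $\lambda_t\,\mathbb E_{\sigma^\nu}[1+\varphi(Z)]$.

Define $\bar X^t\in[0,1]^d$ by concatenating the points $\mathbb E_{\sigma^\nu}X^\nu$ over the nodes of depth $t$. The targets are
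$$z^t=\bar X^{t+1}\quad(t<\tau),\qquad z^\tau=\mathbb E_{\sigma^{\mathrm{root}}}f(X^{\mathrm{root}}).$$
For a player $i=(j,\ell,e)$ at $\nu$, put $y_i=e(z_j^t-\ell/L_t)$. Counting its rewards at $\nu$ and at its successor gives
$$v_i^\pi(\nu,-th)=\frac{\beta^t\lambda_t}{16}\,\mathbb E_{\sigma^\nu}\big[y_i(1+\varphi(Z))-\mathrm{toll}_i(a)\big]+\text{remainder}.\tag{7}$$
If $i$ always plays $a_i^*$, the same formula holds with $a_i$ replaced by $a_i^*$.

We bound the remainder, with or without this deviation. The discounted probability of entering the root at time $M$ is at most $\rho/2$.

- If $t<\tau$, player $i$ has no other reward before time $M$. The remainder is at most $\rho$ in absolute value.
- If $t=\tau$, a second visit to its leaf contributes at most $\frac\rho2\cdot\frac{\beta^\tau\lambda_\tau}{16}=\frac{\rho^2}{128}$. Everything from time $2M$ on contributes at most $\rho^2/4$. The remainder is at most $\rho^2$ in absolute value.

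**Every team displays its target.** By (7), Lemma 2 applies to each team with $\kappa=1$ and $\zeta=0$. At a depth $t<\tau$,
$$\bar G\le\frac{16(\epsilon+2\rho)}{\beta^t\lambda_t}\le768\,Q\,4^t\rho,\qquad B\le8L_t\sqrt d\;64^{-t}.$$
Hence $8B\bar G\,L_t\le2^{28}L^2\sqrt d\,\rho\le1$, by (5).

At a leaf, $B=4L$ and $\bar G\le64(\epsilon/\rho+2\rho)$. Hence $8B\bar G\,L\le2^{11}L^2(\epsilon/\rho+2\rho)\le1$, by the choice of $\rho$ and (5).

So every team of depth $t$ displays its part of $z^t$ with mean squared error at most $25/L_t$. The teams of one depth split the coordinates into equal parts. Averaging over them gives $\|\bar X^t-z^t\|\le5/\sqrt{L_t}$. Summing over the depths,
$$\|\bar X^0-z^\tau\|\le\sum_{t=0}^\tau\frac5{\sqrt{L_t}}\le\frac{15}{\sqrt L}.$$
All teams of depth $0$ act under $\sigma^{\mathrm{root}}$, so $\mathbb E_{\sigma^{\mathrm{root}}}\|X^{\mathrm{root}}-z^0\|^2\le25/L$. By (2), $\|z^\tau-f(\bar X^0)\|\le5\Lambda/\sqrt L$. Therefore
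$$\|\bar X^0-f(\bar X^0)\|\le\frac{15+5\Lambda}{\sqrt L}\le\epsilon_0.$$
The point $\bar X^0$ is computed from $\pi$ alone. By Theorem 2, finding $\pi$ takes at least $2^{c_0d}$ queries. ∎

## 5 A matching algorithm

We now show that the exponents of Theorems 3 and 4 can be attained.

**Theorem 5.** *A stationary policy of loss at most $\epsilon$ can be found, with probability $9/10$, using at most*
$$\exp\left(O\Big(\frac{A\ln S}{(1-\gamma)\epsilon^2}\,\ln^2\frac{nA}{(1-\gamma)\epsilon}\Big)\right)$$
*queries.*

One can also estimate the whole model with $A^n\,\mathrm{poly}(n,S,A,\frac1{1-\gamma},\frac1\epsilon)$ queries and output a stationary equilibrium of the estimate, which exists by [7]. A stationary policy has every period. The better of these two methods thus gives the second row of the table.

For the third row, suppose $\gamma^m\ge\epsilon$ and apply Theorem 5 with accuracy $\epsilon'=\epsilon/(2\gamma^{m-1})$. Estimate the value $w$ of its output by rollouts, to within $\alpha=(1-\gamma)\epsilon/10$. Then use Lemma 1 to put $m-1$ rules in front of it. The result stores $m$ rules and has loss at most $\gamma^{m-1}(\epsilon'+2\alpha)+\frac{3\alpha}{1-\gamma}\le\epsilon$. The additional queries are polynomial in number.

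To prove Theorem 5, we build for each state one family of profiles that supports an approximate equilibrium for *every* vector of continuation values. A fixed point can then be found without further queries. The family is small because the players can only have a limited total influence on the next state. They need only a few messages about their continuation values, and we enumerate all possible messages.

**The algorithm's queries.** Let $\eta=\epsilon/4000$, $\alpha=(1-\gamma)\eta$ and $\xi=\alpha/n$. Choose an integer $T\ge3$ with
$$T\ge\frac{A\ln T}{\eta\alpha},\qquad T=O\Big(\frac{A\ln(A/\alpha)}{\eta\alpha}\Big).$$
A *message* is an array $\omega=(\omega_{ib})$ whose entries are $0$ or $\pm2^k$, with $k\in\mathbb Z$ and $\alpha\le2^k\le\frac1{4\eta}$. A *script* is a sequence of fewer than $T$ messages, with at most $20\,T\ln S$ nonzero entries in total.

Fix a state $s$. We assign a profile to each script, and draw fresh estimates $\hat r_{ib},\hat P_{ib}$ at that profile. The empty script gets the uniform profile. If a script has profile $x$, its extension by $\omega$ has the profile $x'$ given by
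$$x_i'=\arg\max_y\ \eta\langle g_i,y\rangle-\mathcal D(y,x_i),\qquad g_{ib}=(1-\gamma)\hat r_{ib}+\frac{\omega_{ib}}{x_{ib}}.\tag{8}$$
The maximum is over positive probability vectors, and
$$\mathcal D(y,x)=\sum_b\Big(\frac{y_b}{x_b}-1-\ln\frac{y_b}{x_b}\Big).$$
This is mirror descent with the logarithmic barrier [8].

Let $\mathcal X_s$ be the resulting family of profiles, indexed by scripts and carrying their estimates. Counting scripts gives $\ln|\mathcal X_s|=O(T\ln S\,\ln(nAT))$. By a union bound, the budget of Theorem 5 makes all estimates $\xi$-accurate with probability $9/10$. We assume from now on that they are.

For a member $x$ of $\mathcal X_s$ and a function $\psi$ on $\mathcal S$, write
$$\bar r_i=\sum_bx_{ib}\hat r_{ib},\qquad\bar P_i=\sum_bx_{ib}\hat P_{ib},\qquad\mathrm{Reg}_{ib}(\psi)=(1-\gamma)(\hat r_{ib}-\bar r_i)+\gamma(\hat P_{ib}-\bar P_i)\psi.$$

**Lemma 3.** *For every state $s$ and all functions $\psi_1,\dots,\psi_n:\mathcal S\to[-3,3]$, there is a distribution $\mu$ on $\mathcal X_s$ such that, for all $i$ and $b$,*
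$$\mathbb E_\mu\,\mathrm{Reg}_{ib}(\psi_i)\le6\alpha+48\eta\,\mathbb E_\mu\big[\hat P_{ib}\psi_i^2+\bar P_i\psi_i^2\big].$$

*Proof of Lemma 3.*

**The total influence is small.** Let $H^2(p,q)=\sum(\sqrt p-\sqrt q)^2$. This is at most $\mathrm{KL}(p\|q)$ and at most $\|p-q\|_1$.

Draw $a$ from a profile $x$, and let $s'$ be the next state, with law $P_x$. Since the $a_i$ are independent, their mutual informations with $s'$ satisfy
$$\sum_{i,b}x_{ib}\,\mathrm{KL}(P_{ib}\|P_x)=\sum_iI(a_i;s')\le I(a;s')\le\ln S.$$
The triangle inequality for $H$ then gives
$$\sum_{i,b}x_{ib}H^2(\hat P_{ib},\bar P_i)\le3\ln S+6n\xi\le5\ln S.\tag{9}$$

**A random script.** At the current profile, define
$$c_{ib}=\gamma(\hat P_{ib}-\bar P_i)\psi_i,\qquad M_{ib}=\hat P_{ib}(\psi_i-\bar P_i\psi_i)^2,\qquad V_i=\sum_bx_{ib}M_{ib}.$$
The Jensen and Cauchy–Schwarz inequalities give
$$c_{ib}^2\le M_{ib},\qquad c_{ib}^2\le2H^2(\hat P_{ib},\bar P_i)\,(M_{ib}+V_i).\tag{10}$$

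Call the entry $(i,b)$ *small* if $|c_{ib}|\le\alpha+8\eta(M_{ib}+V_i)$. For a small entry, set $\omega_{ib}=0$.

For any other entry, let $\theta$ be the least power of two with $\theta\ge(M_{ib}+V_i)/|c_{ib}|$. Then $\alpha<|c_{ib}|\le\theta\le\frac1{4\eta}$. Set $\omega_{ib}=\mathrm{sign}(c_{ib})\,\theta$ with probability $x_{ib}|c_{ib}|/\theta$, and $\omega_{ib}=0$ otherwise. Conditionally on the past, and using (10),
$$\mathbb E\,\omega_{ib}=x_{ib}c_{ib},\qquad\mathbb E\,\omega_{ib}^2\le2x_{ib}(M_{ib}+V_i),\qquad\Pr(\omega_{ib}\ne0)\le2x_{ib}H^2(\hat P_{ib},\bar P_i).\tag{11}$$

Starting from the uniform profile $x^1$, draw a message in this way at each round and apply (8). Stop after round $t^*$, the first round at which the total number of nonzero entries exceeds $20\,T\ln S$, or round $T$ if there is none. All of $x^1,\dots,x^{t^*}$ belong to $\mathcal X_s$.

By (9) and (11), the expected number of nonzero entries is at most $10\,T\ln S$. Markov's inequality gives $\mathbb E\,t^*\ge T/2$. We take
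$$\mu=\frac1{\mathbb E\,t^*}\ \mathbb E\sum_{t\le t^*}\delta_{x^t}.$$

**The regret.** Fix $i$ and $b$, and drop the index $i$. Let $\mathbf e_b$ be the point mass at $b$, and let $u=(1-\frac1T)\mathbf e_b+\frac1Tx^1$. Then $\mathcal D(u,x^1)\le A\ln T$.

The optimality condition in (8) gives
$$\eta\langle g,u-x\rangle=\mathcal D(u,x)-\mathcal D(u,x')+\big[\eta\langle g,x'-x\rangle-\mathcal D(x',x)\big].$$
Put $p_{b'}=\eta x_{b'}g_{b'}$, so that $|p_{b'}|\le\frac12$. Maximizing over all positive vectors $x'$ bounds the bracket by $\sum_{b'}(-\ln(1-p_{b'})-p_{b'})\le\sum_{b'}p_{b'}^2$. Summing over the rounds,
$$\sum_{t\le t^*}\langle g^t,u-x^t\rangle\le\alpha T+\eta\sum_{t\le t^*}\sum_{b'}(x^t_{b'}g^t_{b'})^2.\tag{12}$$

In each round, three bounds hold conditionally on the past.

- By (11), $\eta\sum_{b'}\mathbb E(x_{b'}g_{b'})^2\le\eta\,(2(1-\gamma)^2+8V)\le\alpha+8\eta V$.
- The vector $\mathbb Eg$ equals $(1-\gamma)\hat r+c$ with the small entries of $c$ removed. Hence $\mathrm{Reg}_b(\psi)\le\langle\mathbb Eg,\mathbf e_b-x\rangle+2\alpha+8\eta M_b+24\eta V$.
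- Since $\|\mathbb Eg\|_\infty\le7$, we have $\langle\mathbb Eg,\mathbf e_b-u\rangle\le14/T\le\alpha$.

The event $\{t\le t^*\}$ is determined before round $t$. We can therefore take expectations in (12), insert these bounds, and divide by $\mathbb E\,t^*\ge T/2$. This gives
$$\mathbb E_\mu\,\mathrm{Reg}_b(\psi)\le6\alpha+\eta\,\mathbb E_\mu[8M_b+32V].$$
Finally, $V\le\bar P\psi^2$ and $M_b\le2\hat P_b\psi^2+2\bar P\psi^2$. ∎

*Proof of Theorem 5.* Let $w\in[-1,1]^{n\times S}$. At a state $s$, write $Y_i=w_i-w_i(s)$ and apply Lemma 3 to $\psi_i=Y_i-200\eta Y_i^2$. We have $|\psi_i|\le3$, $\psi_i^2\le2Y_i^2$, and
$$\mathrm{Reg}_{ib}(\psi_i)=\mathrm{Reg}_{ib}(w_i)-200\eta\gamma\,\big(\hat P_{ib}Y_i^2-\bar P_iY_i^2\big).$$
Since $200\gamma\ge96$, the terms in $\bar P_iY_i^2$ can be dropped. We obtain a distribution $\mu_s$ such that
$$\mathbb E_{\mu_s}\big[\mathrm{Reg}_{ib}(w_i)-300\eta\,\hat P_{ib}Y_i^2\big]\le6\alpha\qquad\text{for all }i,b.\tag{13}$$

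**A fixed point.** For each $w$, the set of $(\mu_s)_s$ satisfying (13) is nonempty and convex. This correspondence has a closed graph. Combine it with the continuous map that sends $(\mu,w)$ to the right-hand side of
$$w_i(s)=\mathbb E_{\mu_s}\big[(1-\gamma)\bar r_i+\gamma\bar P_iw_i\big].\tag{14}$$
Kakutani's theorem gives a pair $(\mu,w)$ satisfying both (13) and (14).

These are finitely many polynomial constraints with known coefficients, so solving them takes no queries. The algorithm outputs the rule $\pi(s)=\mathbb E_{x\sim\mu_s}[x]$, a mixture of product distributions.

**The loss.** Fix a player and drop its index. By (14), $w$ satisfies the Bellman equation of $\pi$ up to $\xi\le\alpha$. Hence $v^\pi\ge w-\eta$.

Suppose that the player deviates to an action $b$ at $s$. Let $r$ and $P$ be the true expected reward and next-state law. By (13), (14) and the accuracy of the estimates,
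$$G:=(1-\gamma)r+\gamma Pw-w(s)\le8\alpha+300\eta\,PY^2.$$
Let $\kappa=900\eta\le\frac14$, $F=w-\kappa w^2$ and $\theta=1-2\kappa w(s)\in[\frac12,\frac32]$. Since $F=F(s)+\theta Y-\kappa Y^2$,
$$\begin{aligned}(1-\gamma)r+\gamma PF-F(s)&=\theta G-\gamma\kappa\,PY^2+(1-\gamma)\kappa\,\big(2w(s)r-w(s)^2\big)\\&\le12\alpha+(1-\gamma)\kappa.\end{aligned}$$
This holds for all $s$ and $b$. Iterating it in the deviating player's MDP gives
$$v^{\dagger\pi}\le F+12\eta+\kappa\le w+912\eta.$$
The loss is therefore at most $913\eta\le\epsilon$. ∎

## 6 Discussion, conclusion and future work

We have shown that the advantage of non-stationary policies observed in [17] is, in Markov games, exponential and independent of the algorithm. The quantity $\gamma^m$ again measures the usefulness of $m$ stored rules, but their order matters. Played in a loop, they leave the exponent essentially unchanged until $\gamma^m$ is of order $\epsilon$. Played as a prefix before a stationary rule, they reduce it by a factor of order $\gamma^{2m}$, and no order does substantially better. The lower bounds also apply to correlated and Nash equilibria, since these are coarse correlated equilibria.

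The closest earlier work is that of Daskalakis, Golowich and Zhang [5]. They prove that stationary coarse correlated equilibria are PPAD-hard to compute, and they learn non-stationary ones efficiently. Related hardness results appear in [12] and, for games with a single controller, in [6]. These results concern running time in explicitly given games. They do not restrict the number of samples. Periodic equilibria were studied in [21] as limit cycles of Value Iteration, and the bounds of [17] were extended to zero-sum games in [15].

Several of our tools are borrowed. Encoding a fixed-point problem in continuation values follows [5, 12], and deriving query bounds for games from Brouwer's problem follows [4, 16]. Inequality (9) is a form of the principle that few independent players can be pivotal [1]. The random messages are unbiased quantizations in the spirit of [2]. The function $F$ implements the total-variance argument used in [3].

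Some questions remain open. The exponents of Theorems 4 and 5 differ by a factor $\frac A{1-\gamma}$ besides logarithms, and the gap for arbitrary orders contains a higher power of the horizon. Theorem 5 bounds queries only, and [5] rules out a polynomial running time unless PPAD is easy. Our lower bounds use the maximum over initial states, except for the two-state game of Section 3. It would be interesting to know the exponents for a single initial state, and for policies whose memory reacts to the history of play.
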